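# Rational Units, TDI-Subspaces and the Trilogarithm

Claude

*Autonomous unpublished manuscript*

We consider the translates and coordinatewise dilates of $\sigma\circ R$, where $R$ is a real rational function that has no singularities on $\mathbb R^d$ and depends on every variable. If $\sigma$ is continuous and these functions do not span a dense subspace of $C(\mathbb R^d)$, then on the range of $R$ the function $\sigma$ is piecewise a polynomial in algebraic functions and in $\log$, $\mathrm{Li}_2$ and $\mathrm{Li}_3$ of algebraic functions. An example in 24 variables shows that the trilogarithm does occur. Allowing complex $R$, we also determine exactly which linear combinations of iterated integrals of logarithmic forms on the sphere can fail to give density.

## 1. Introduction

After settling a problem of Lenze on neural networks, Pinkus [10, Example 2] raised the following question. For which $\sigma\in C(\mathbb R)$ is there a polynomial $p$ such that

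$$\operatorname{span}\{\sigma(p(a_1x_1-b_1,\dots,a_dx_d-b_d)):\mathbf a,\mathbf b\in\mathbb R^d\}$$

is not dense in $C(\mathbb R^d)$? The exceptions he found are built from powers and logarithms, and the logarithm may occur to an arbitrarily high power.

We study how far this list grows when $p$ is replaced by a rational function, depending on all the variables and regular on $\mathbb R^d$. New transcendental exceptions appear, namely the polylogarithms $\mathrm{Li}_n(t)=\sum_{m\ge1}t^m/m^n$ for $n=2$ and $n=3$. There the list stops. No such rational function, of any degree and in any number of variables, makes $\mathrm{Li}_4$ an exception. More generally, every continuous exception is, on the range of the rational function, piecewise expressible by algebraic functions, $\log$, $\mathrm{Li}_2$ and $\mathrm{Li}_3$.

## 2. Preliminaries and History

Let $\mathcal M_f$ be the closed span of the functions $f(a_1x_1-b_1,\dots,a_dx_d-b_d)$, in the topology of uniform convergence on compact sets. We start from the following criterion, proved by a method of Schwartz [13]. It holds with the same proof for complex-valued functions.

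**Theorem 1** (Pinkus [10, Theorem 3]). *Let $f\in C(\mathbb R^d)$. Then $\mathcal M_f\ne C(\mathbb R^d)$ if and only if $D^{\mathbf r}f=0$ in the weak sense for some $\mathbf r\in\mathbb Z_+^d$.*

A *unit* is a rational function $R$ that depends on each of $x_1,\dots,x_d$ and whose denominator has no zero in $\mathbb R^d$. It is *real* if its coefficients are real. We call $\sigma$ *exceptional for $R$* if $\mathcal M_{\sigma\circ R}\ne C(\mathbb R^d)$. For a non-real unit, $\sigma$ is taken to be holomorphic in a disc containing $R(\mathbb R^d)$, and functions are complex-valued.

Let $S$ be a finite subset of $\mathbb P^1=\mathbb C\cup\{\infty\}$. Write $\mathcal L_w(S)$ for the span of the iterated integrals of length at most $w$, from a base point $t_0\notin S$, of rational 1-forms whose poles are simple and lie in $S$. Thus $\mathrm{Li}_n\in\mathcal L_n(\{0,1,\infty\})$.

A *hyperlogarithm* is a linear combination of such integrals with rational functions as coefficients. Loops act unipotently on the span of its branches. Its *weight* is the largest $w$ for which

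$$(g_1-1)\cdots(g_w-1)\sigma\ne0$$

for some loops $g_1,\dots,g_w$. Its *branch points* are the points $a$ for which a small loop $\gamma_a$ around $a$ acts nontrivially on that span. By Chen's theorem [4], a hyperlogarithm with constant coefficients, weight $w$ and set of branch points $S$ belongs to $\mathcal L_w(S)$.

Four points are *equianharmonic* if their cross-ratio $\lambda$ satisfies $|\lambda|=|1-\lambda|=1$. Equivalently, they are a Möbius image of the three cube roots of unity together with $\infty$.

There are two main results. Theorem 8 is the restriction on arbitrary continuous $\sigma$ described above. Theorems 7 and 11 together show that a hyperlogarithm with constant coefficients, weight $w$ and $k$ branch points is exceptional for some (possibly complex) unit exactly when $w\le1$ or

$$(k-2)(w-1)\le2,\qquad\text{with equianharmonic branch points if }(k,w)=(4,2).\tag{1}$$

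The powers of the logarithm in [10, Theorem 10] belong to the case $k=2$.

The classical precedent is Abel's five-term relation (see [8]). It writes the Rogers dilogarithm of the cross-ratio of four variables as a sum of functions of three of them. Pinkus and Wajnryb [11] studied a different problem, in which $\sigma$ also varies.

Our geometric argument leads to pencils of forms with several members that split into linear factors. Pereira and Yuzvinsky [9] proved that three such members force the pencil to depend on at most five linear variables; see also [14]. The pencils in our examples appear in [9, Section 6], and passage to lowest-order terms is used there for hyperplanes. The new geometric step here is the reduction from arbitrary hypersurfaces to hyperplanes (Lemma 3 and Proposition 4).

The bound in [9] would leave weight four undecided, so we include a proof of a sharper one (Lemma 5). It is an auxiliary result for which we claim no priority. It combines the isotropic position of Barthe [1] and Forster [6] with the frame-potential inequality, in the manner of de Borbon and Panov [3]; compare [5, 7].

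## 3. Covering the Variables

In this section $R=P/Q$ is a rational function on $X=(\mathbb P^1)^d$ that depends on every variable. Here $P,Q$ are coprime and of the same multidegree. Put $F_a=P-aQ$ and $F_\infty=Q$. An irreducible component $H$ of $\{F_a=0\}$ is a *component of colour $a$*.

Let $\operatorname{var}(H)$ be the set of $i$ for which the equation of $H$ has positive degree in $x_i$. We say that $H$ *involves* these variables and *omits* the others. Every variable is involved in some component of each colour.

A tuple $(H_1,\dots,H_w)$, with repetitions allowed, *covers* a set $I$ if $I\subseteq\bigcup_j\operatorname{var}(H_j)$. It is *a cover* if it covers $\{1,\dots,d\}$. Its *pattern* is the word formed by its colours. A word or tuple is *mixed* if at least two colours occur in it.

**Theorem 2.** *Let $S$ consist of $k\ge3$ colours, and suppose that every component with colour in $S$ omits some variable. If some mixed word in $S$ of length $w\ge2$ is not the pattern of a cover, then (1) holds for $S$.*

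The proof takes three steps. All colours in this section are taken from $S$.

**Lemma 3.** *Suppose that $k\ge3$ and that every component omits some variable. If one mixed word of length $w$ is the pattern of a cover, then every mixed word of length $w$ is.*

*Proof.* Let $A,B$ be components of colours $a\ne b$ with $\operatorname{var}(B)\not\subseteq\operatorname{var}(A)$, and let $c$ be a third colour. We claim that some component $C$ of colour $c$ satisfies

$$\operatorname{var}(A)\subseteq\operatorname{var}(B)\cup\operatorname{var}(C).$$

Take $i\in\operatorname{var}(B)\setminus\operatorname{var}(A)$. Then $A=A'\times\mathbb P^1$ is a union of lines in direction $i$, and $B$ meets each of them. Hence some irreducible component $Z$ of $A\cap B$, of dimension $d-2$, projects onto $A'$.

Every $F_c$ vanishes on $Z$. So $Z$ lies in a component $C$ of colour $c$, and it is an irreducible component of $B\cap C$. If $B$ and $C$ both omit $j$, then $Z$ is a union of lines in direction $j$. The same is then true of $A'$, so $A$ omits $j$. This proves the claim.

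Now let $A,B$ belong to a cover and have colours $a\ne b$. If $\operatorname{var}(B)\subseteq\operatorname{var}(A)$, first replace $B$ by a component of colour $b$ involving a variable that $A$ omits. The claim then allows us to replace $A$ by a component of any third colour.

Thus a letter $a$ of the pattern can be changed to $c$ whenever the pattern contains a letter different from both. Fix two positions carrying different letters. Each remaining letter can be changed at will in at most two moves. The two fixed letters can then be changed into any two different letters. The order of a tuple is immaterial, so all mixed words are reached. ∎

**Proposition 4.** *Let $k\ge3$ and $w\ge2$, with $k\ge4$ if $w=2$. Suppose that no mixed $w$-tuple is a cover, and put $s=w+1$. Then there are coprime forms $P^\circ,Q^\circ$ on $\mathbb C^s$, of the same positive degree, with the following property. For each $a\in S$ the form $P^\circ-aQ^\circ$ (or $Q^\circ$ if $a=\infty$) is a product of linear forms, and all these linear forms together span $(\mathbb C^s)^*$.*

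*Proof.* Choose a minimal set $I$ of variables that no mixed $w$-tuple covers. It is nonempty, say $1\in I$. Some mixed tuple $(H_2,\dots,H_s)$ covers $I\setminus\{1\}$, and all its members omit $1$. Choose $H_1$ involving $1$ so that at least three colours occur among $H_1,\dots,H_s$.

Deleting any $H_j$ leaves a mixed $w$-tuple. Hence $H_j$ involves a variable in $I$ that all the others omit. Number this variable $x_j$, and write $z$ for the remaining variables.

After a Möbius change in each variable, no component lies at infinity. Near a generic $z_0$, the hypersurface $H_j$ contains a graph $x_j=\varphi_j(z)$. Put $u_j=x_j-\varphi_j(z)$. Then $(u,z)$ are local coordinates at the point $p=(0,z_0)$ of the submanifold $W=\{u=0\}$.

Let $h$ denote the irreducible polynomial defining a component $H$. By moving $z_0$ we may assume the following for all components.

* The order of $h$ in $u$ at $z_0$ equals its generic order along $W$. In particular, components through $p$ contain $W$.
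* Each $\partial h/\partial x_l$ and each $\partial u_j/\partial x_l$ either vanishes identically on $W$ or is nonzero at $p$.

For $l\in I$ put

$$e_l=\bigl(\partial u_j/\partial x_l\,(p)\bigr)_{j=1}^s\in\mathbb C^s.$$

The $j$th entry of $e_l$ vanishes exactly when $H_j$ omits $l$. So every $e_l$ is nonzero, and $e_1,\dots,e_s$ is the standard basis.

For a component $H$ through $p$, let $h^\circ$ be the lowest homogeneous part of $h(u,z_0)$, and let

$$L(H)=\operatorname{span}\{e_l:l\in I\setminus\operatorname{var}(H)\}.$$

If $H$ omits $l$, the lowest-order terms of $\partial h/\partial x_l=0$ give $e_l\cdot\nabla h^\circ=0$. Hence $h^\circ$ is a nonconstant form on $\mathbb C^s/L(H)$.

Call $H$ *flat* if $L(H)$ is a hyperplane. Then $h^\circ$ is a power of the linear form defining $L(H)$. Each $H_j$ is flat, with $L(H_j)=\{u_j=0\}$.

*Distinct flat components have distinct hyperplanes.* Let $H$ be flat. Translate $W$ in $s-1$ variables omitted by $H$ whose vectors $e_l$ form a basis of $L(H)$. This sweeps out a smooth hypersurface germ $\Sigma(H)\subseteq H$.

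If $l\in I$ and $e_l\in L(H)$, then $\partial/\partial x_l$ is tangent to $\Sigma(H)$ at $p$. So $\partial h/\partial x_l$ vanishes at $p$, and hence on $W$. This derivative is independent of the variables that $H$ omits, so it vanishes on $\Sigma(H)$ and therefore on $H$. Since $h$ is irreducible, the derivative is zero and $H$ omits $l$.

Consequently, if $L(H)=L(H')$, then $H$ omits every variable in $I$ that $H'$ omits. Thus $\Sigma(H')\subseteq H$ and $H=H'$.

*Every $h^\circ$ splits into linear factors.* Let $H$ pass through $p$, and let $i\ne j$. Suppose that $H$ and the $H_n$ with $n\ne i,j$ form a mixed tuple. This tuple has length $w$, so all its members omit some $l\in I$. Then $e_l\in L(H)$ is a nonzero combination of $e_i$ and $e_j$. In this case, therefore,

$$e_i\text{ and }e_j\text{ are linearly dependent modulo }L(H).\tag{2}$$

Some $H_n$ differs in colour from $H$, so (2) holds for all pairs $i,j\ne n$. Hence $\dim\mathbb C^s/L(H)\le2$, and $h^\circ$ splits. If the colour of $H$ occurs at most $s-3$ times among the $H_j$, then (2) holds for all pairs, and $H$ is flat.

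*For two colours, every component through $p$ is flat.* If $s\ge4$, at most one colour occurs $s-2$ or more times, because three colours occur. This proves the assertion in that case.

If $s=3$, one such colour is a colour not used by $H_1,H_2,H_3$. We show that the colour of $H_1$ is another. Let $H$ have this colour and suppose it is not flat. Then (2) for the pairs $\{1,2\}$ and $\{1,3\}$ forces $L(H)=\mathbb Ce_1$. Every variable in $I$ omitted by $H$ is therefore omitted by $H_2$ and $H_3$, and so equals $1$. Now $H$, together with a component of another colour involving $1$, is a mixed pair covering $I$. This is a contradiction.

Let $a,b$ be two such colours, and write $F_c^\circ$ for the lowest part of $F_c(u,z_0)$. All $F_c$ vanish at $p$, because components of different colours meet there. We have shown that $F_c^\circ$ splits for every $c\in S$, and that $F_a^\circ,F_b^\circ$ are coprime.

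Some $H_j$ has a colour $c\ne a,b$. Its form $u_j$ divides $F_c^\circ$, but divides neither $F_a^\circ$ nor $F_b^\circ$. Since $F_c$ is a combination of $F_a$ and $F_b$ with nonzero coefficients, $F_a^\circ$ and $F_b^\circ$ have the same degree.

Taking lowest parts is therefore linear on the pencil. The lowest parts $P^\circ,Q^\circ$ have the required property, since $u_1,\dots,u_s$ occur among the factors. ∎

**Lemma 5.** *Let two coprime forms of degree $D\ge1$ on $\mathbb C^s$ generate a pencil in which $k\ge3$ members are products of linear forms. If these linear forms span $(\mathbb C^s)^*$, then $(k-2)(s-2)\le2$. If $k=4$ and $s=3$, the parameters of the four members are equianharmonic.*

*Proof.* There are $kD$ factors, counted with multiplicity. Colour each by the member it divides. A *plane* will mean a subspace $\Pi\subseteq(\mathbb C^s)^*$ spanned by two factors of different colours.

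A plane contains the same number $n_\Pi$ of factors of each colour. Indeed, the lowest-order parts of the members at a generic point of $\Pi^\perp$ are nonconstant and pairwise coprime. The linear relation between any three members then forces these parts to have equal degrees. It follows that $\sum_{\Pi\ni v}n_\Pi=D$ for each factor $v$.

For a proper subspace $E\subset(\mathbb C^s)^*$, let $N(E)$ be the number of factors outside $E$. Choose $E$ minimizing

$$\delta=N(E)/\operatorname{codim}E,$$

and of maximal dimension subject to this. Put $q=\operatorname{codim}E$. Then $0<\delta\le kD/s$.

The quotient $(\mathbb C^s)^*/E$ has an inner product for which the orthogonal projections $P_v$ onto the images of the factors $v\notin E$ satisfy

$$\sum_{v\notin E}P_v=\delta\,\mathrm{Id}.\tag{3}$$

To see this, minimize $\sum_{v\notin E}\log\langle Av,v\rangle$ over positive definite $A$ of determinant one. Equation (3) is the condition for a critical point, so we need only check that the minimum is attained.

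Consider an unbounded sequence of matrices $A$, with logarithms of eigenvalues $t_1\ge\dots\ge t_q$ and with orthonormal eigenbases converging to $b_1,\dots,b_q$. Let $m_j$ count the factors whose images lie outside $\operatorname{span}(b_{j+1},\dots,b_q)$. The choice of $E$ gives $m_j>\delta j$ for $j<q$. By partial summation our sum is at least

$$\sum_{j<q}(m_j-\delta j)(t_j-t_{j+1})-O(1),$$

which tends to infinity. Thus the minimum exists.

Let $M_a$ be the part of the sum (3) of colour $a$, and let $T=\sum_{a\ne b}\operatorname{tr}(M_aM_b)$, summed over ordered pairs. The Cauchy–Schwarz inequality gives

$$T\le(1-1/k)\,\delta^2q.\tag{4}$$

We also have $T=\sum_\Pi T_\Pi$, where $T_\Pi$ collects the pairs of factors in $\Pi$. Let $N_\Pi$ count the factors in $\Pi\setminus E$, and write $n=n_\Pi$. We claim that

$$T_\Pi\ge\tfrac12(k-2)\,n\,N_\Pi.\tag{5}$$

If $\Pi\subseteq E$, both sides vanish. If $\Pi\cap E=0$, we have $k$ positive operators of trace $n$ on a two-dimensional space. In the Hilbert–Schmidt norm their sum has square at least $(kn)^2/2$, and each has square at most $n^2$. This gives (5).

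If $\Pi\cap E$ is a line, all the projections concerned coincide, and at most one colour loses factors to $E$. Then $T_\Pi\ge(k-2)nN_\Pi$, so (5) is strict.

Summing (5) yields $T\ge\frac12(k-2)D\delta q$. Comparing with (4) and using $\delta\le kD/s$, we get $s\le2(k-1)/(k-2)$. This is the asserted inequality.

Now let $k=4$ and $s=3$. Equality holds throughout, so no plane meets $E$ in a line. If $E\ne0$, then $N(E)<kD$, so $E$ contains a factor. Some factor of another colour lies outside $E$, because two members generate the pencil. These two factors span a plane meeting $E$ in a line. Hence $E=0$.

Equality in (4) says that all the $M_a$ coincide. Equality in (5) says that within a plane the factors of each colour are proportional, and that the sum of all their projections is scalar. The $n$th powers of three pairwise independent binary linear forms are dependent only if $n=1$. So each plane contains just four factors. They have the cross-ratio $\lambda$ of the four parameters, and their projections sum to $2\,\mathrm{Id}$ on the plane.

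Normalize them to unit vectors $v_1,\dots,v_4$, and put

$$g_{ab}=|\det(v_a,v_b)|^2=1-|\langle v_a,v_b\rangle|^2.$$

The relation $\sum P_{v_a}=2\,\mathrm{Id}$ gives

$$g_{12}=g_{34},\qquad g_{13}=g_{24},\qquad g_{14}=g_{23},\qquad g_{12}+g_{13}+g_{14}=2.$$

With a suitable convention for $\lambda$, it follows that $g_{12}:g_{13}:g_{14}=|\lambda|:1:|1-\lambda|$. Thus the $g_{ab}$ are the same in every plane, and $\operatorname{tr}(M_aM_b)=D^2(1-g_{ab})$. These traces are all equal, so $|\lambda|=|1-\lambda|=1$. ∎

*Proof of Theorem 2.* There is nothing to prove if $(k,w)=(3,2)$. Otherwise Lemma 3 shows that no mixed $w$-tuple is a cover. Apply Proposition 4, and then Lemma 5 with $s=w+1$. ∎

## 4. Exceptional Activation Functions

Let $R$ depend on every variable, and suppose that $f=\sigma\circ R$ is holomorphic and satisfies

$$D^{\mathbf r}f=0\quad\text{near a point }p.\tag{6}$$

Assume that $\sigma$ continues analytically along every path avoiding a finite set $S'\ni\infty$. By moving $p$ we may assume that $R$ is regular at $p$, that $t_0=R(p)\notin S'$, and that no partial derivative of $R$ of first order vanishes at $p$.

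Let $T_i$ take the Taylor polynomial in $x_i$ about $p_i$ of degree less than $r_i$, and put $T_J=\prod_{i\in J}T_i$. Equation (6) gives $\prod_i(1-T_i)f=0$, that is,

$$f=\sum_{J\ne\emptyset}(-1)^{|J|+1}T_Jf.\tag{7}$$

Let $R_J$ be obtained from $R$ by setting $x_i=p_i$ for $i\in J$. Then $T_Jf$ is a linear combination, with rational functions as coefficients, of the functions $\sigma^{(n)}\circ R_J$.

Choose a Zariski open set $X^\circ\ni p$ on which these coefficients are regular and all the $R_J$, including $R$, are regular and avoid $S'$. A *meridian* of a hypersurface is a small loop in $X^\circ$ around a generic point of it, joined to $p$ by a path. Under $R$, a meridian of a component of colour $a\in S'$ becomes conjugate to a positive power of $\gamma_a$.

**Lemma 6.** *Let $\tau$ continue analytically along every path in $\mathbb P^1\setminus S'$. If an irreducible hypersurface $H$ involves a variable in $J$, its meridians act trivially on all branches of $\tau\circ R_J$. The same holds within any slice through $p$ obtained by freezing some of the variables.*

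*Proof.* The projection of $H$ to the free variables outside $J$ is onto. A generic point of $H$ therefore projects to a point at which $R_J$ is regular and has its value outside $S'$. Every branch of $\tau\circ R_J$ is single-valued near that point. ∎

We first treat hyperlogarithms.

**Theorem 7.** *Let $\sigma$ be a hyperlogarithm of weight $w\ge2$ with $k$ branch points. If (6) holds for a rational function $R$ depending on every variable, then (1) holds.*

*Proof.* We may assume that $k\ge3$. Let $S$ be the set of branch points and $V$ the span of the branches of $\sigma$.

The image of $\pi_1(X^\circ)$ in $\pi_1(\mathbb P^1\setminus S')$ has finite index, as one sees by restricting $R$ to a line through $p$. Since the action is unipotent, the branches of $\sigma$ obtained from this subgroup already span $V$.

Suppose that a component of colour $a\in S$ involves all the variables. By (7) and Lemma 6, its meridian fixes every branch of $f$. So a power of $\gamma_a$ acts trivially on $V$. By unipotence $\gamma_a$ does too, a contradiction. Hence all components with colour in $S$ omit some variable.

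The expression

$$\Theta(g_1,\dots,g_w)=(g_1-1)\cdots(g_w-1)\sigma$$

defines a nonzero multilinear map on $H_1(\mathbb P^1\setminus S')$. This group is generated by the $\gamma_a$, with $\sum\gamma_a=0$, and $\Theta$ vanishes if an argument is $\gamma_a$ with $a\notin S$. Thus $\Theta(\gamma_{a_1},\dots,\gamma_{a_w})\ne0$ for some word in $S$. Applying the relation $\sum\gamma_a=0$ to the first letter if necessary, we may take the word to be mixed.

Suppose that this word is the pattern of a cover, with meridians $m_1,\dots,m_w$. For each $J\ne\emptyset$, some $m_j$ fixes all branches of $T_Jf$. Therefore (7) gives $(m_1-1)\cdots(m_w-1)f=0$. But this is a positive multiple of $\Theta(\gamma_{a_1},\dots,\gamma_{a_w})\circ R$, which is nonzero. So the word is not the pattern of a cover, and Theorem 2 applies. ∎

We now drop all assumptions on the form of $\sigma$.

**Theorem 8.** *Let $R$ be a real unit and let $\sigma\in C(\mathbb R)$ be exceptional for $R$. Then finitely many points divide $R(\mathbb R^d)$ into open intervals, on each of which $\sigma$ is a polynomial, with complex coefficients, in algebraic functions and in branches of $\log$, $\mathrm{Li}_2$ and $\mathrm{Li}_3$ of algebraic functions.*

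We use differential Galois theory, including its version for integrable systems in several variables [12, Chapters 1 and 5, Appendix D]. Besides the Galois correspondence, we need the following standard facts.

* Enlarging the base field replaces the group by the subgroup fixing the intersection of the new base field with the Picard–Vessiot field.
* For an equation with regular singularities, the monodromy is Zariski dense in the Galois group.
* The Picard–Vessiot ring consists of the elements whose Galois conjugates span a finite-dimensional space.
* A complex linear algebraic group with unipotent identity component has a finite complement to that component, unique up to conjugacy.

We begin with two reductions. Near a real point at which all $\partial_iR$ are nonzero, take $t=R$ and $x'=(x_2,\dots,x_d)$ as coordinates. Theorem 1 gives

$$\sum_{n\le|\mathbf r|}c_n(t,x')\,\sigma^{(n)}(t)=0,\qquad c_{|\mathbf r|}=\prod_i(\partial_iR)^{r_i}\ne0,$$

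with algebraic coefficients $c_n$. This holds, in the sense of distributions in $t$, for each fixed $x'$. So $\sigma$ is analytic near $t$ and satisfies a linear differential equation with algebraic coefficients, hence also one over $\mathbb C(t)$.

The values $t$ obtained in this way form a dense semialgebraic subset of $R(\mathbb R^d)$, so only finitely many are missed. By analytic continuation, it is enough to represent a germ of $\sigma$ satisfying (6).

Next, by the Lüroth–Gordan theorem, the algebraic closure of $\mathbb C(R)$ in $K=\mathbb C(x_1,\dots,x_d)$ is $\mathbb C(R_0)$ for some $R_0$, and $R=\phi\circ R_0$. Replacing $(\sigma,R)$ by $(\sigma\circ\phi,R_0)$, we may assume that $\mathbb C(R)$ is algebraically closed in $K$.

Let $V$ be the solution space at $t_0$ of the minimal equation of $\sigma$ over $\mathbb C(t)$, and let $S'$ contain its singular points. Let $E$ be its Picard–Vessiot field, $G$ its Galois group, and $U$ the identity component of $G$. The algebraic elements of $E$ define a Galois covering $\mathcal C\to\mathbb P^1$ with group $\Gamma=G/U$. On a covering of $\mathbb P^1$, a superscript $\circ$ means that the points over $S'$ are removed.

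A rational function that is locally a function of $R$ lies in $\mathbb C(R)$. Hence $K(E\circ R)$ also has group $G$ over $K$. The orbit of $\sigma$ spans $V$, so (6) and (7) hold for $\tau\circ R$ for every $\tau\in V$.

For $J\ne\emptyset$, let $E_J$ be generated over $K$ by the germs $\tau^{(n)}\circ R_J$ with $\tau\in V$. Its Galois group embeds in $G$. Let $\mathcal G$ be the group over $K$ of the compositum of the $E_J$. By (7), $\mathcal G$ maps onto $G$.

Let $N_i$ be the closed normal subgroup of $\mathcal G$ that fixes every $E_J$ with $J\ni i$. Then $\bigcap_iN_i=1$. Let $\Delta_i$ be the image of $N_i$ in $\Gamma$, and put $\mathcal C_i=\mathcal C/\Delta_i$.

**Lemma 9.** *The groups $U$ and $\mathcal G^\circ$ are unipotent. If $h\in\mathbb C(\mathcal C_i)$, then $h\circ R$ is rational in $x_i$. Each $\mathcal C_i$ has genus zero.*

*Proof.* Let $h\in E$ be fixed by the image of $N_i$. Then $h\circ R$ lies in the compositum of the $E_J$ with $J\ni i$, and so it is rational in $x_i$. Restricting to a generic line in direction $i$ shows that $h$ is algebraic. Thus the image of $N_i$ contains $U$, and its fixed field is $\mathbb C(\mathcal C_i)$. The same line maps rationally onto $\mathcal C_i$, which therefore has genus zero.

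Given $g\in U$, choose $n_i\in N_i$ mapping to $g$. The operator $\prod_i(n_i-1)$ annihilates each $E_J$. By (7), $(g-1)^d=0$ on $V$. So $U$ is unipotent, and so is $\mathcal G^\circ$, since $\mathcal G$ embeds in a power of $G$. ∎

Over $\mathcal C$ our equation is thus a successive extension of trivial equations, and it has regular singularities. Put $\mathfrak u=\operatorname{Lie}U$ and $\mathcal H=H_1(\mathcal C^\circ;\mathbb C)$. Monodromy gives a $\Gamma$-equivariant surjection $\mathcal H\to\mathfrak u/[\mathfrak u,\mathfrak u]$.

Write $\mathcal G=\mathcal G^\circ\rtimes\Lambda$ with $\Lambda$ finite. The image of $\Lambda$ in $G$ is a complement to $U$, which we identify with $\Gamma$. For an irreducible character $\chi$ of $\Gamma$, regarded also as a character of $\Lambda$, let $\varepsilon_\chi$ be the isotypic projection. Set

$$I(\chi)=\{i:\Delta_i\subseteq\ker\chi\}.$$

Let $\mathfrak g=\operatorname{Lie}\mathcal G$ and $\mathfrak n_i=\operatorname{Lie}N_i$. The group $N_i$ acts trivially on $\mathfrak g/\mathfrak n_i$. So $\chi$ can occur among the composition factors of this module only if $i\in I(\chi)$. In other words, $\varepsilon_\chi\mathfrak g\subseteq\mathfrak n_i$ when $i\notin I(\chi)$.

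The $\mathfrak n_i$ are $\Lambda$-stable ideals with zero intersection. This gives the following rule.

> **(∗)** An iterated bracket of $\varepsilon_{\chi_1}\xi_1,\dots,\varepsilon_{\chi_n}\xi_n$, where $\xi_j\in\mathfrak g$, vanishes if for every $i\in\bigcap_jI(\chi_j)$ some $\xi_j$ lies in $\mathfrak n_i$.

In particular the bracket vanishes if $\bigcap_jI(\chi_j)=\emptyset$.

**Lemma 10.** *The Lie algebra $\mathfrak u$ is nilpotent of class at most three.*

*Proof.* Let $\mathfrak u^1=\mathfrak u$ and $\mathfrak u^{n+1}=[\mathfrak u,\mathfrak u^n]$. For characters $\chi_1,\dots,\chi_4$, write $\varepsilon_j=\varepsilon_{\chi_j}$ and define

$$\Theta(\nu_1,\dots,\nu_4)=[\varepsilon_1\nu_1,[\varepsilon_2\nu_2,[\varepsilon_3\nu_3,\varepsilon_4\nu_4]]]\in\mathfrak u^4/\mathfrak u^5,\qquad\nu_j\in\mathcal H.$$

The values of these maps span $\mathfrak u^4/\mathfrak u^5$. It suffices to show that each map is zero.

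Suppose that $\Theta\ne0$. By (∗), the set $I=\bigcap_jI(\chi_j)$ is nonempty. Let $\Delta$ be generated by the $\Delta_i$ with $i\in I$, and put $\mathcal C'=\mathcal C/\Delta$. This curve has genus zero. Each $\varepsilon_j$ factors through the $\Delta$-coinvariants of $\mathcal H$, so $\Theta$ is a multilinear map on $H_1(\mathcal C'^\circ;\mathbb C)$.

Let $Y$ be the slice through $p$ in which only the variables in $I$ vary. Take $h\in\mathbb C(\mathcal C')$ holomorphic at the chosen point over $t_0$. By Lemma 9, $h\circ R$ is rational in each variable in $I$ separately. A holomorphic function with this property is rational on $Y$, by the theorem of Hurwitz [2, Chapter IX]. Hence $R|_Y$ lifts to a rational map $R':Y\dashrightarrow\mathcal C'\cong\mathbb P^1$ that depends on all the variables in $I$.

Let $H$ be a component of $R'$ whose colour $a$ is a puncture of $\mathcal C'^\circ$. By Lemma 6, the monodromy of its meridian lies in $N_i$ for all $i\in\operatorname{var}(H)$. A power of this element lies in $\mathcal G^\circ$, and the logarithm of that power lies in the corresponding $\mathfrak n_i$. Modulo $[\mathfrak u,\mathfrak u]$, the image of this logarithm is represented by a class in $\mathcal H$ that projects to a positive multiple of $\gamma_a$. By (∗), $\Theta$ vanishes on the pattern of every 4-tuple of components covering $I$.

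Let $S$ be the set of punctures occurring in words on which $\Theta$ is nonzero. No component with colour in $S$ involves all the variables in $I$. As in Theorem 7, the relation $\sum\gamma_a=0$ supplies a mixed word on which $\Theta$ is nonzero. Theorem 2, applied to $R'$ with $w=4$, excludes $|S|\ge3$. Hence $|S|=2$.

The quotient of $H_1(\mathcal C'^\circ;\mathbb C)$ by the $\gamma_a$ with $a\notin S$ is then one-dimensional. So

$$\Theta=\mu(\nu_1)\mu(\nu_2)\mu(\nu_3)\mu(\nu_4)\,\beta$$

for a nonzero functional $\mu$ and a nonzero vector $\beta$. The definition of $\Theta$ gives $\mu=\mu\circ\varepsilon_j$ for each $j$, whence $\chi_3=\chi_4$. But then $\Theta$ is alternating in its last two arguments, a contradiction. ∎

*Proof of Theorem 8.* Let $A_i$ be generated over $\mathbb C(\mathcal C_i)$ by the iterated integrals of length at most three of forms with simple poles at the punctures of $\mathcal C_i^\circ$. The punctures are permuted by $\Gamma$, so $A_i$ is a Picard–Vessiot extension of $\mathbb C(t)$. By Chen's theorem its group over $\mathbb C(\mathcal C_i)$ is unipotent, and its Lie algebra $\mathfrak u_i$ is free nilpotent of class three on $H_1(\mathcal C_i^\circ;\mathbb C)$.

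The group of $EA_1\cdots A_d$ over $\mathbb C(t)$ has the form $\widehat U\rtimes\Gamma$, with $\widehat U$ unipotent. Choose the complement so that it maps to the one already fixed in $G$.

Monodromy maps $\mathcal H$ onto the abelianization of $\operatorname{Lie}\widehat U$. Lift this to an equivariant map $\mathcal H\to\operatorname{Lie}\widehat U$. The lift extends to a surjection from the free Lie algebra $\mathfrak f$ on $\mathcal H=\bigoplus_\chi\varepsilon_\chi\mathcal H$. Grade $\mathfrak f$ by the number of factors taken from each summand.

The finite group $\Delta_i$ acts on $A_i$ through a unipotent group, and hence trivially. Therefore $\mathfrak f\to\mathfrak u_i$ kills the summands with $i\notin I(\chi)$. It sends a basis of the sum of the others to free generators. Its kernel is thus the sum of the graded pieces that have degree at least four or involve some $\chi$ with $i\notin I(\chi)$.

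The intersection of these $d$ kernels is the sum of the pieces that have degree at least four or whose characters satisfy $\bigcap I(\chi)=\emptyset$. By Lemma 10 and (∗), all these pieces map to zero in $\mathfrak u$.

Closed subgroups of $\widehat U$ are connected. It follows that an element of $\widehat U$ fixing every $A_i$ also fixes $E$, so

$$E\subseteq\mathbb C(\mathcal C)A_1\cdots A_d.$$

The conjugates of $\sigma$ span a finite-dimensional space, so $\sigma$ lies in the Picard–Vessiot ring of this extension of $\mathbb C(\mathcal C)$. That ring is generated by the iterated integrals defining the $A_i$.

Finally, each $\mathcal C_i$ is a sphere. On the sphere, iterated integrals of length at most three are polynomials in $\log$, $\mathrm{Li}_2$ and $\mathrm{Li}_3$ of rational functions. This is Kummer's classical reduction [8, Chapter 8]: integration by parts and polarization reduce the case of length three to the integrals $\int\log^2y\,dy/(y-c)$. ∎

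## 5. Applications to Neural Network Models

We now construct the exceptional networks. They show that Theorem 7 cannot be improved, and that $\mathrm{Li}_3$ is needed in Theorem 8.

**Theorem 11.** *Let $S\subset\mathbb P^1$ have $k\ge2$ points, let $w\ge1$, and assume (1). For every open disc in $\mathbb C\setminus S$ there is a unit, with range in that disc, for which every $\sigma\in\mathcal L_w(S)$ is exceptional. If $k=w=3$, one may take $d=24$. If moreover $S=\{0,1,\infty\}$ and the disc has a real centre, the unit may be taken real.*

All cases come from one construction.

**Proposition 12.** *Let $R_0$ be a rational function on $\mathbb C^{w+1}$ whose fibres over $S$ are unions of hyperplanes $\ell=0$ through the origin. Suppose that the forms $\ell$ span the dual space. Let $v_1,\dots,v_d$ span the distinct lines that are intersections of these hyperplanes. Then, near any point $p$ on none of the hyperplanes,*

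$$\partial_{v_1}\cdots\partial_{v_d}(\sigma\circ R_0)=0\qquad\text{for all }\sigma\in\mathcal L_w(S).$$

*Proof.* Let $\Omega$ be the space with basis the forms $d\ell/\ell$, one for each hyperplane. The forms defining $\mathcal L_w(S)$ pull back into $\Omega$. So $\sigma\circ R_0$ is the iterated integral from $p$ of a tensor $\eta\in\bigoplus_{n\le w}\Omega^{\otimes n}$.

By Chen's criterion [4], the iterated integral of such a tensor is locally independent of the path if wedging any two adjacent positions annihilates the tensor. Our $\eta$ has this property, since its forms come from a curve.

Let $\rho_i$ fix $d\ell/\ell$ when $\ell(v_i)=0$, and annihilate it otherwise. Extend $\rho_i$ to tensors factor by factor. For $\omega\in\Omega$, the form $\rho_i\omega$ is the limit of the translates of $\omega$ by $\theta v_i$ as $\theta\to\infty$. Hence $\rho_i$ preserves all relations $\sum\alpha_j\wedge\beta_j=0$, and so preserves Chen's condition.

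The $\rho_i$ are diagonal in the basis of words. Any $w$ of the forms $\ell$ vanish on a common $v_i$, so each word of length at most $w$ is fixed by some $\rho_i$. Therefore $\prod_i(1-\rho_i)\eta=0$.

Expanding this product writes $\eta$ as a sum of tensors, each satisfying Chen's condition and lying in the range of some $\rho_i$. The iterated integral of such a tensor is annihilated by $\partial_{v_i}$. ∎

**Example 1** ($k=2$ or $w=1$). If $S=\{0,\infty\}$, take $R_0=z_1\cdots z_{w+1}$. This is Lenze's product. If $w=1$ and $S$ is arbitrary, take $R_0=z_1/z_2$.

**Example 2** ($k=3$, $w\le3$). For $S=\{0,1,\infty\}$ and $w=3$, take

$$R_0=\frac{(z_1^2-z_2^2)(z_3^2-z_4^2)}{(z_1^2-z_3^2)(z_2^2-z_4^2)},\qquad 1-R_0=\frac{(z_1^2-z_4^2)(z_2^2-z_3^2)}{(z_1^2-z_3^2)(z_2^2-z_4^2)}.$$

The hyperplanes are $z_i=\pm z_j$. The $v_i$ are, up to sign, the vectors with entries $0,\pm1$ having one, two or four nonzero entries. There are $4+12+8=24$ of them. The same function serves for smaller $w$.

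The squares are essential. The ordinary cross-ratio is constant in the direction $(1,1,1,1)$, and its linear factors span only a three-dimensional space.

**Example 3** ($k=4$, $w=2$). Take the Hesse pencil

$$R_0=\frac{z_1^3+z_2^3+z_3^3}{3z_1z_2z_3}.$$

Its fibres over $\infty$ and over the cube roots of unity split into linear factors.

*Proof of Theorem 11.* After composing with a Möbius transformation, the examples supply $R_0$ for every $S$ and $w$ allowed by (1). Choose $p$ off the hyperplanes so that $R_0(p)$ is the centre of the disc. For small $\epsilon>0$ put

$$R(x)=R_0\Bigl(p+\epsilon\sum_{i=1}^d\frac{x_i}{1+x_i^2}\,v_i\Bigr).$$

This function is regular on $\mathbb R^d$, and its range lies in the disc.

The $v_i$ span the whole space. Moreover $R_0$ is not invariant along any $v_i$, since otherwise all the hyperplanes would contain $v_i$. Hence $R$ depends on every variable and is a unit.

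Proposition 12 gives $\partial_1\cdots\partial_d(\sigma\circ R)=0$ on $\mathbb R^d$, and Theorem 1 applies. In Example 2 every real value other than $0$ and $1$ is attained at a real point $p$ off the hyperplanes, which gives a real unit. ∎

**Corollary 13.** *Let $T\subset(0,1)$ be an open interval. Suppose that $\sigma\in C(\mathbb R)$ agrees on $T$ either with $\mathrm{Li}_n$, where $n\ge1$, or with $(\ln t)^i(\ln(1-t))^j$, where $i,j\ge1$ and $n=i+j$.*

(a) *If $n\le3$, there is a real unit $R$ in 24 variables, with range in $T$, such that $\mathcal M_{\sigma\circ R}\ne C(\mathbb R^{24})$.*

(b) *If $n\ge4$, then $\mathcal M_{\sigma\circ R}=C(\mathbb R^d)$ for every $d$ and every real unit $R$ whose range meets $T$.*

*Proof.* For $n\le3$ these functions lie in $\mathcal L_3(\{0,1,\infty\})$, so Theorem 11 gives (a). For $n\ge4$ they have weight $n$ and three branch points, so Theorems 1 and 7 give (b). ∎

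*Remark 1.* The trilogarithm cannot be removed from Theorem 8. The monodromy group of a polynomial in algebraic functions and in $\log$ and $\mathrm{Li}_2$ of algebraic functions has a subgroup of finite index that is nilpotent of class at most two. Every subgroup of finite index in the monodromy group of $\mathrm{Li}_3$ has class three.

*Remark 2.* Theorem 8 is only a necessary condition, as Corollary 13(b) shows. We do not claim that 24 is the least possible number of variables in Corollary 13(a). The unit obtained from Example 3 is complex, and we do not know whether a real one exists for that case.
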